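\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{natbib}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
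\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Desc}{\operatorname{Descend}}

\begin{document}

\title{Non-convex Robust Principal Component Analysis with Arbitrary Features: Beyond the $\sqrt n$ Rank Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a corrupted $n\times n$ matrix of rank $r$ and incoherence $\mu_1$ whose column and row spaces lie in known $d$-dimensional feature spaces. Xue, Deng, Panagakis and Zafeiriou proved that a non-convex method converges linearly when the corruption rate is $O(\mu_1^{-1}(\kappa r)^{-3/2})$, where $\kappa$ is the condition number. In their random sparsity model, we give a method that converges linearly, independently of $\kappa$, for every fixed corruption rate below $1/2$ and arbitrary error values. It suffices that $\mu_1r\lesssim n/\max(\sqrt{d-r},\log n)$, and the features may be arbitrarily coherent. Without features, the corresponding limit for efficient algorithms is $\sqrt n$ under the planted clique conjecture. Under the same conjecture, our exponent of $d-r$ is optimal. Moreover, only the coherent part of the $d-r$ surplus features counts. Incoherent features also let us repair entire rows and columns, at the optimal order. For small rank, each halving of the error takes time linear in $d$ and polylogarithmic in $n$.
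\end{abstract}

\section{Introduction}
Robust principal component analysis (RPCA) splits an observed matrix into a low-rank signal and sparse gross errors \citep{candes11,chandrasekaran11}. Often we also know features whose span contains the column or row space of the signal. They come in different forms:
\renewcommand{\labelitemi}{--}
\begin{itemize}
\item bases learnt from clean images, which tend to be spread over all coordinates;
\item attributes of users or items, some of which are shared by very few of them;
\item supersets of the true subspace that contain only a few spurious directions.
\end{itemize}
One would like to know how much each kind of feature enlarges the set of solvable problems.

\citet{xue17} analysed a factorized gradient method in three cases: (i) the signal has incoherence $\mu_1$; (ii) the features have incoherence $\mu_2$; (iii) both. Their main theorem gives accuracy $\epsilon$ in $O(\kappa\log\frac1\epsilon)$ iterations if the corruption rate $\alpha$ is at most a constant times
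\begin{equation}\label{eq:old}
\frac1{\mu_1(\kappa r)^{3/2}},\qquad \frac1{\mu_2d\,r^{1/2}\kappa^{3/2}},\qquad \min\Big\{\frac1{\mu_2d\kappa},\frac1{\mu_1(\kappa r)^{3/2}}\Big\},
\end{equation}
respectively. These rates vanish as the rank grows, and in case (i) the features bring no gain. Convex programs tolerate a constant rate of randomly located errors. However, without features they reach only $\mu_1r\approx\sqrt n$ under (i), and no efficient method is expected to do better \citep{chen15}. With features, the exact recovery guarantee of \citet{chiang16} assumes (iii) and a further joint incoherence condition.

We show that the barrier is set by the number $d-r$ of surplus features and not by $n$. For example, let $\mu_1=O(1)$, $r=n^{3/4}$ and $d-r=o(\sqrt n)$, with arbitrary features. The best earlier tolerance we know of for this class is $O(n^{-3/4})$. Ours is any constant below $1/2$. Our contributions, stated for a fixed $\alpha<1/2$, are these:
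\renewcommand{\labelitemi}{$\bullet$}
\begin{itemize}
\item We prove exact recovery when $\mu_1r\lesssim n/\max(\sqrt{d-r},\log n)$ in case (i), and when $\mu_2d\lesssim n/\sqrt{\log n}$ in case (ii). Both follow from one theorem, in which $d-r$ is replaced by a smaller \emph{coherent surplus} $d_*$.
\item An adversary may also corrupt a fraction of order $1/(\mu_1r)$ of each row and column. In cases (ii) and (iii) it may in addition destroy a fraction of order $1/(\mu_2d)$ of the rows and columns entirely.
\item We give an algorithm built on rank-$r$ steps that converges linearly throughout this range. Its rate depends on neither $\kappa$ nor $n$. A sampled version reads only $d\cdot\mathrm{poly}(\mu_1r,\log n)$ entries.
\item We give a lower bound for each of these conditions.
\end{itemize}
At a constant corruption rate, the number of steps needed to halve the error is polynomial in $\mu_1r$ or $\mu_2d$. In the range \eqref{eq:old}, one step suffices.

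\section{Notations}
We write $\bA_{i\cdot}$ for a row of $\bA$, $\bA_I$ for a set of rows and $\bA_{IJ}$ for a submatrix. The spectral, Frobenius and nuclear norms are $\|\bA\|_2$, $\|\bA\|_F$ and $\|\bA\|_*$. The norms $\|\bA\|_1$ and $\|\bA\|_\infty$ are entrywise, and $\|\bA\|_{2,\infty}$ is the largest Euclidean norm of a row. A plain $\|\cdot\|$ is the Euclidean norm of a vector or of a vectorized matrix. The matrix $\bA_\theta$ keeps the singular components of $\bA$ with singular value above $\theta$, and $\bA_\theta^+$ is its pseudoinverse. A set of positions, or a matrix supported on it, is \emph{$s$-sparse} if it has at most $s$ positions in each row and column. The symbol $\lesssim$ hides a constant factor, and $\tilde O(x)$ means $O(x\log(2x))$.

\section{Related Work}
PCP and its version with features, PCPF, minimize
\begin{equation}\label{eq:F}
F(\bL)=\|\bM-\bL\|_1+\lambda\|\bL\|_*
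\end{equation}
over all matrices and over matrices $\bX\bH\bY^T$, respectively. For worst-case supports, PCP tolerates a rate of order $1/(\mu_1r)$ \citep{hsu11}. For random supports it tolerates a constant rate \citep{candes11}, and any rate below one if the signs are random too \citep{ganesh10}. \citet{chen13} combine random and worst-case errors at the cost of logarithmic factors. The results for random supports use the joint incoherence condition $\|\bU^*\bV^{*T}\|_\infty\le\sqrt{\mu r}/n$, and their signs are random or fixed in advance. Under (i) alone, $\mu$ can be as large as $\mu_1^2r$. This is the source of the $\sqrt n$ barrier, which \citet{chen15} tied to planted clique.

PCPF tolerates a small constant rate for $r=O(n^2/(d\log n\log d))$ when $\mu_1$, $\mu_2$ and $\mu$ are all constants \citep{chiang16}. Under those assumptions, Theorem~\ref{thm:sharp} gives $r=O(n^2/(d\log n))$. Its main content is what remains true when they are dropped.

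AltProj \citep{netrapalli14} is a non-convex method that reaches the rate $1/(\mu_1r)$, and \citet{cherapanamjeri17} do so in time nearly linear in $n$ for small rank. Factorized gradient methods have guarantees at lower rates \citep{yi16,tong21}. IRPCA-IHT \citep{niranjan17} uses features and reaches $1/(\mu_2d)$. For random supports, \citet{gong26} show that the true factors are sharp local minima of the $l_1$ loss if $\alpha\lesssim1/\log n$ and $r\lesssim\sqrt{n/\mu_1}/\log n$.

We borrow several tools. The use of the contraction principle for $l_1$ norms on a subspace goes back to \citet{talagrand90}; see also \citet{cohen15}. The random part of case (ii) is essentially $l_1$ regression with Massart noise, studied by \citet{diakonikolas21}. Our damped rank-$r$ step is the weak proximal oracle of \citet{allenzhu17} and \citet{garber19}. Geometrically decreasing thresholds come from AltProj. Solving a block and extending it by regression or by a Nystr\"om formula appears in \citet{liu11} and \citet{mackey15}. Our reduction from planted clique adapts that of \citet{chen15}.

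\section{Problem Setup}
We observe $\bM=\bL^*+\bS^*\in\R^{n\times n}$ with $n\ge2$. The fixed matrix $\bL^*$ has rank $r\ge1$ and compact SVD $\bU^*\mathbf\Sigma^*\bV^{*T}$. We are given fixed features $\bX\in\R^{n\times d_1}$ and $\bY\in\R^{n\times d_2}$ with orthonormal columns, such that $\bL^*$ belongs to
\[
\cF=\{\bX\bH\bY^T:\bH\in\R^{d_1\times d_2}\}.
\]
Let $d=\max(d_1,d_2)$, and let $\cF_r$ consist of the members of $\cF$ of rank at most $r$.

\paragraph{Incoherence.} We assume
\[
\|\bU^*\|_{2,\infty}^2,\ \|\bV^*\|_{2,\infty}^2\le\nu_1,\qquad \|\bX\|_{2,\infty}^2,\ \|\bY\|_{2,\infty}^2\le\nu_2 .
\]
A row of $\bU^*$ is never longer than the same row of $\bX$, so we may take $1/n\le\nu_1\le\nu_2\le1$. The cases of \citet{xue17} are
\[
\text{(i) }\nu_1=\tfrac{\mu_1r}n,\ \nu_2=1;\qquad
\text{(ii) }\nu_1=\nu_2=\tfrac{\mu_2d}n;\qquad
\text{(iii) }\nu_1=\tfrac{\mu_1r}n,\ \nu_2=\tfrac{\mu_2d}n .
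\]
Let $\xi$ be any known number with $\|\bU^*\bV^{*T}\|_\infty\le\xi\le\nu_1$. The choice $\xi=\nu_1$ is always valid.

\paragraph{Errors.} Each position is \emph{marked} independently with probability $\alpha$. Our upper bounds also hold if the marked set is uniform among the sets of size $\alpha n^2$, which is the model stated by \citet{xue17}. We let $\bS^*=\bS^{\rm rand}+\bS^{\rm adv}$, where $\bS^{\rm rand}$ vanishes at unmarked positions. There are two models for its values, each with a margin $\gamma$ that we assume positive:
\begin{itemize}
\item \emph{arbitrary values}, with $\gamma=1-2\alpha$;
\item \emph{random signs}, independent and uniform, with arbitrary magnitudes and $\gamma=1-\alpha$.
\end{itemize}
The support of $\bS^{\rm adv}$ lies in the union of an $s$-sparse set, $h$ rows and $h$ columns. The matrix $\bS^{\rm adv}$, and everything called arbitrary, may depend on $\bL^*$, the marks and the signs.

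\paragraph{Coherent surplus.} Define the surplus leverages
\[
\tau_i=\|\bX_{i\cdot}\|^2-\|\bU^*_{i\cdot}\|^2,\qquad \tau'_j=\|\bY_{j\cdot}\|^2-\|\bV^*_{j\cdot}\|^2 .
\]
They are non-negative and sum to $d_1-r$ and $d_2-r$. Call a row or column \emph{heavy} if its surplus leverage exceeds $c\gamma^2/(\nu_2\log n)$, where $c$ is the constant of Theorem~\ref{thm:sharp}. Put $d_*=0$ if there is no heavy row or no heavy column. Otherwise put
\[
d_*=\max\Big\{\sum_{i\text{ heavy}}\tau_i,\ \sum_{j\text{ heavy}}\tau'_j\Big\}\le d-r .
\]
The algorithm does not need to know $d_*$.

\section{Algorithm}
The algorithm keeps an estimate $\bL$ and a radius $b\ge\|\bL-\bL^*\|_\infty$. Each stage halves $b$. It works on a pivot block $I\times J$ with $|I|=|J|=m$, and it estimates the entries in $\bar I\times\bar J\supseteq I\times J$. Except in Theorem~\ref{thm:fast}, we take
\[
I=J=\bar I=\bar J=[n],\qquad m=n,\qquad \nu=\nu_1 .
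\]
Throughout, $\lambda=\gamma/(8\xi)$ and $\theta=b/(20\nu)$.

\subsection{Clipping}
Let $\clip_b$ project each entry onto $[-b,b]$. If $\bS^*$ is $s$-sparse with $s\nu_1\le1/1600$, a stage consists of the single update
\begin{equation}\label{eq:sparse}
\bL\leftarrow\big(\bL+\clip_b(\bM-\bL)\big)_\theta .
\end{equation}
We call this the \emph{sparse mode}. It is a variant of AltProj.

\subsection{Initialization}
We start from $\bL_0=\mathbf0$ and any $b_0\ge\|\bL^*\|_\infty$. If no such bound is known, we use $b_0=2\|\bM_{IJ}\|_1/\gamma$. In the sparse mode we use $b_0=2n\nu_1a_0$ instead, where $a_0$ is the maximum, over the rows of $\bM$, of the $(s+1)$st largest absolute entry.

\subsection{Gradient Descent}
The routine $\Desc(a,x_0,b,\varepsilon;g,\mathcal M)$ takes data $a\in\R^N$, a centre $x_0$, an accuracy $\varepsilon\in(0,1]$, a convex penalty $g$ and a possibly non-convex set $\mathcal M$. It sets
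\[
\zeta=\frac{\gamma\varepsilon^2b}{128},\qquad \eta=\frac{\gamma\zeta}{8b},\qquad k=1+\Big\lceil\frac4\eta\log\frac b\zeta\Big\rceil .
\]
With $\eta_0=1$ and $\eta_j=\eta$ for $j\ge1$, it iterates
\begin{equation}\label{eq:step}
\begin{split}
y_j&=x_0+\clip_b\big(x_j+\clip_\zeta(a-x_j)-x_0\big),\\
v_j&\in\arg\min_{v\in\mathcal M}\ g(v)+\frac{\eta_j}{2\zeta}\Big\|v-x_j-\frac{y_j-x_j}{\eta_j}\Big\|^2,\\
x_{j+1}&=(1-\eta_j)x_j+\eta_jv_j,
\end{split}
\end{equation}
and returns $x_k$. Appendix~\ref{app:prox} gives $v_j$ in closed form.

In cases (ii) and (iii), a stage is one call with $\varepsilon=1/(4n\nu_2)$. In case (i), the features do not turn a small spectral error into a small entrywise error. We therefore refit each row and column, with the parameters
\begin{equation}\label{eq:params}
\varepsilon'=\frac1{20\sqrt{m\nu}},\qquad \zeta'=\frac{\gamma\varepsilon'^2b}{128},\qquad \delta=\frac{\zeta'}3\sqrt{\frac m\nu},\qquad \varepsilon=\frac{\delta}{2bm},
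\end{equation}
and the penalty
\[
g_{\bA}(x)=\frac{m\zeta'}{4\nu}\,x^T(\bA^T\bA+\delta^2\bI)^{-1}x .
\]
Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[tb]
\caption{RPCA with features under dense corruption}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\bM$, $\bX$, $\bY$, $r$, $\gamma$, $\nu_1$, $\nu_2$, $\xi$, number of stages $T$.
\STATE $\bL=\mathbf0$, $b=b_0$
\FOR{$t=1,\dots,T$}
\STATE $\bA=r\text{-SVD}\big(\Desc(\bM_{IJ},\bL_{IJ},b,\varepsilon;\lambda\|\cdot\|_*,\cF_r)\big)$
\IF{case (ii) or (iii)}
\STATE $\bL=\bA$
\ELSE
\STATE $p_i=\Desc(\bM_{iJ},\bL_{iJ},b,\varepsilon';g_{\bA},\R^m)$ for $i\in\bar I$
\STATE $q_j=\Desc(\bM_{Ij},\bL_{Ij},b,\varepsilon';g_{\bA^T},\R^m)$ for $j\in\bar J$
\STATE $\bL_{ij}=p_i^T\bA_\theta^+q_j$, stored in factored form
\ENDIF
\STATE $\bL_t=\bL$, $b=b/2$
\ENDFOR
\ENSURE $\bL_T$
\end{algorithmic}
\end{algorithm}

\section{Analysis}
We state the recovery guarantees, then the matching lower bounds, and then the cost. All proofs are in Appendix~\ref{app:proofs}.

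\subsection{Convergence}
The first theorem says that the objective \eqref{eq:F} grows linearly away from $\bL^*$ on the whole feature space.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Suppose that
\begin{gather}
\nu_1\nu_2\log n\le c\gamma^2,\qquad \xi\sqrt{d_*\min(1,\alpha\log n)}\le c\gamma,\label{eq:A}\\
s\nu_1\le\gamma/48,\qquad h\nu_2\le\gamma/32 .\label{eq:B}
\end{gather}
Then with probability at least $1-n^{-10}$, for every admissible $\bS^*$,
\begin{equation}\label{eq:sharp}
F(\bL)\ge F(\bL^*)+\tfrac\gamma2\|\bL-\bL^*\|_1\qquad\text{for all }\bL\in\cF .
\end{equation}
In case (i), on the same event, for every $i$ and every $x$ in the row space of $\bL^*$,
\begin{equation}\label{eq:row}
\|\bM_{i\cdot}-x\|_1\ge\|\bM_{i\cdot}-\bL^*_{i\cdot}\|_1+\tfrac\gamma2\|x-\bL^*_{i\cdot}\|_1 ,
\end{equation}
and the same holds for columns.
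\end{theorem}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Under \eqref{eq:A} and \eqref{eq:B}, with probability at least $1-n^{-10}$, the iterates of Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{eq:conv}
\operatorname{rank}\bL_t\le r,\qquad\|\bL_t-\bL^*\|_\infty\le2^{-t}b_0\qquad\text{for all }t\ge0 .
\end{equation}
Each call of $\Desc$ takes $\tilde O(\gamma^{-4}(\mu_1r)^3)$ steps in case (i), and $\tilde O(\gamma^{-2}(\mu_2d)^2)$ steps in cases (ii) and (iii).

If instead $\bS^*$ is any $s$-sparse matrix with $s\nu_1\le1/1600$, the sparse mode satisfies \eqref{eq:conv} with no further condition.
\end{theorem}

Taking $\xi=\nu_1$, the following are sufficient for \eqref{eq:A}:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|}
\hline
(i)&$\mu_1r\log n\le c\gamma^2n$\quad and\quad $\mu_1r\sqrt{d-r}\le c\gamma n$\\\hline
(ii)&$\mu_2d\sqrt{\log n}\le\sqrt c\,\gamma n$\quad(which forces $d_*=0$)\\\hline
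(iii)&$\mu_1r\mu_2d\log n\le c\gamma^2n^2$\quad and\quad $\mu_1r\sqrt{d_*}\le c\gamma n$\\\hline
\end{tabular}
\end{center}
In these ranges \eqref{eq:old} is replaced by $\alpha<1/2$, or by $\alpha<1$ for random signs.

Each rate in \eqref{eq:old} is at most $1/(n\nu_1)$. So, up to the constant, the sparse mode covers the whole range of \citet{xue17}, for worst-case supports and every $r$ and $d$. The order of that tolerance is already known from AltProj.

The bound \eqref{eq:conv} also controls the distance between factors used by \citet{xue17}. Indeed $\|\bX^T(\bL_t-\bL^*)\bY\|_F\le n2^{-t}b_0$. Once this is at most $\sigma_r(\bL^*)/2$, Lemma 5.14 of \citet{tu16} bounds the squared distance between the balanced factors by $\frac2{\sqrt2-1}n^24^{-t}b_0^2/\sigma_r(\bL^*)$.

Finally, any set of $sh$ positions is an admissible support for $\bS^{\rm adv}$, since at most $h$ rows and $h$ columns contain more than $s$ of them. In case (iii) we therefore correct $\lfloor\gamma/(48\nu_1)\rfloor\lfloor\gamma/(32\nu_2)\rfloor$ errors with no restriction on their location. When both factors are non-zero, this is of order $\gamma^2n^2/(\mu_1r\mu_2d)$.

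\subsection{Optimality}
The planted clique conjecture at density $p$ states that, for every $\epsilon\in(0,1/2)$, a randomized polynomial-time algorithm finds a clique of size $\lceil N^{1/2-\epsilon}\rceil$ planted in $G(N,p)$ only with probability $o(1)$. Below, to \emph{recover} $\bL^*$ means to achieve entrywise error less than $1/2$.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1/2)$ and consider arbitrary values.
\begin{enumerate}
\item[(a)] Assume the conjecture at density $\alpha/(1-\alpha)$ and fix $\epsilon\in(0,1/2)$. Let $D\to\infty$ and $k=\lceil(2D)^{1/2-\epsilon}\rceil$. Let $r\ge1$ and $n$ be efficiently computable from $D$, with $D+rk\le n\le D^{O(1)}$. There is a distribution of instances with
\[
d-r=D-1,\qquad \nu_1=3/k,\qquad s=h=0,
\]
on which every polynomial-time algorithm recovers $\bL^*$ with probability $o(1)$. These instances have $\nu_1\sqrt{d-r}\le3D^\epsilon$ and $\nu_1\log n\to0$.
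\item[(b)] Let $\nu_1=1/k_1$ and $\nu_2=1/k_2$, where $k_2$ divides $k_1$ and $k_1\le dk_2\le n$. If $\nu_1\nu_2\log d\ge2\log(1/\alpha)$, there is a distribution of instances with $s=h=0$ on which every estimator recovers $\bL^*$ with probability at most $e^{-\sqrt d}$.
\item[(c)] For any $k_1,k_2,d,n$ as in the first sentence of (b), each of the following can make $\bL^*$ unidentifiable: a marking rate of $1/2$; $s=\lceil1/(2\nu_1)\rceil$; $h=\lceil1/(2\nu_2)\rceil$; a total of $\lceil1/(2\nu_1\nu_2)\rceil$ unrestricted errors.
\end{enumerate}
\end{theorem}

For fixed $\alpha$ and worst-case features, the first condition in \eqref{eq:A} is thus tight up to a constant when $d\ge n^{\Omega(1)}$. The exponent in the second is tight under the conjecture, and \eqref{eq:B} is tight up to constants. Part (a) includes bounded incoherence, since $n=2rk$ gives $\mu_1=6$.

\subsection{Complexity}
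A matrix step \eqref{eq:step} uses one rank-$r$ truncated SVD and $O(rn^2)$ other operations. One step of all the refits together costs $O(rn^2)$. As in the works above, we treat the SVD as an exact primitive. With its customary cost of $O(rn^2)$, the sparse mode runs in time $O(rn^2\log(b_0/\epsilon))$. Algorithm~\ref{alg:main} multiplies this by the step counts in Theorem~\ref{thm:main}.

For small rank, features remove the polynomial dependence on $n$. Fix sets $I_0$ and $J_0$ of $d_1$ and $d_2$ rows such that all entries of $\bX\bX_{I_0}^{-1}$ and $\bY\bY_{J_0}^{-1}$ are at most $2$ in absolute value. Such sets can be found from the features alone in polynomial time \citep{gu96}.

\begin{theorem}\label{thm:fast}
There is an absolute constant $C$ with the following property. In case (i), suppose that $s\nu_1\le\gamma/600$, $h=0$ and
\[
m=\lceil C\gamma^{-2}\mu_1r(\mu_1r+\log n)\rceil\le n .
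\]
Draw uniform $m$-subsets $I,J$ independently of $\bS^*$, the marks and the signs. Run Algorithm~\ref{alg:main} with $\bar I=I\cup I_0$, $\bar J=J\cup J_0$, $\nu=\xi=2\mu_1r/m$ and identity features on the pivot block. Put $\bH_t=\bX_{I_0}^{-1}(\bL_t)_{I_0J_0}\bY_{J_0}^{-T}$. Then with probability at least $1-2n^{-10}$,
\[
\|\bX\bH_t\bY^T-\bL^*\|_F\le4nd^2\,2^{-t}b_0\qquad\text{for all }t\ge0 .
\]
At most $m^2+2dm$ entries of $\bM$ are read. A stage takes time $d\cdot\mathrm{poly}(\mu_1r,\log n,1/\gamma)$. Given the two inverses, the factors of $\bH_t$ take a further $O(rd^2)$.
\end{theorem}

\section{Conclusion}
Under random sparsity, RPCA with features can be solved at a linear rate for every corruption rate below one half, whatever the condition number. The admissible rank is governed by the coherent surplus of the features, and the resulting conditions are optimal in the sense of Theorem~\ref{thm:lower}. The results are theoretical: we have not optimized the constants or run experiments. Two questions remain open. One is whether polylogarithmically many steps per stage suffice at a constant corruption rate. The other is whether the maximum in the definition of $d_*$ can be replaced by a minimum.

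\begin{appendices}

\section{Proximal Steps}\label{app:prox}
For $g=\lambda\|\cdot\|_*$ and $\mathcal M=\cF_r$, let $\bZ=x_j+(y_j-x_j)/\eta_j$ and write $v=\bX\bH\bY^T$. Up to a constant, the objective in \eqref{eq:step} is
\[
\lambda\|\bH\|_*+\frac{\eta_j}{2\zeta}\|\bH-\bX^T\bZ\bY\|_F^2 .
\]
By von Neumann's trace inequality, some minimizer has the singular vectors of $\bX^T\bZ\bY$. A retained singular value $\sigma$ becomes $(\sigma-\lambda\zeta/\eta_j)_+$, and the gain from retaining it increases with $\sigma$. So we retain the largest $r$. The matrix $\bX^T\bZ\bY$ need not be formed, since it can be applied to a vector in time $O(n^2)$.

For $g=g_{\bA}$ the step is an unconstrained quadratic problem. Its Hessian is a multiple of the identity plus a matrix of rank at most $r$. Given the SVD of $\bA$, it is solved in time $O(rm)$.

\section{Proofs}\label{app:proofs}
Let $\bP_U=\bU^*\bU^{*T}$, $\bP_V=\bV^*\bV^{*T}$ and $\bD_\perp=(\bI-\bP_U)\bD(\bI-\bP_V)$. If an orthogonal projector has diagonal at most $\nu$, then all its entries are at most $\nu$ in absolute value. Hence every $x$ in its range satisfies
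\begin{equation}\label{eq:flat}
\|x\|_\infty\le\nu\|x\|_1 .
\end{equation}
We also use that an $s$-sparse matrix $\bG$ has $\|\bG\|_2\le s\|\bG\|_\infty$, by Schur's test.

\subsection{Proof of Theorem~\ref{thm:sharp}}
Besides Hoeffding's inequality, we use four published facts. Here the $\epsilon_e$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] Let $\psi_e$ be $1$-Lipschitz with $\psi_e(0)=0$, let $\mathcal K\ni0$ be bounded, and let $\Phi$ be convex and non-decreasing. Then $\Ex\Phi(\sup_{\mathcal K}\sum_e\epsilon_e\psi_e(x_e))\le\Ex\Phi(\sup_{\mathcal K}\sum_e\epsilon_ex_e)$ \citep[Theorem 11.6]{blm13}.
\item[(F2)] A convex $1$-Lipschitz function $f$ of independent variables in $[-1,1]$ satisfies $\Pb(f>\Ex f+t)\le e^{-t^2/8}$ \citep[Theorem 6.10]{blm13}.
\item[(F3)] A standard Gaussian matrix $\mathbf\Gamma$ satisfies $\Ex\|\bA\mathbf\Gamma\bB\|_2\le\|\bA\|_2\|\bB\|_F+\|\bA\|_F\|\bB\|_2$ \citep[Proposition 10.1]{halko11}.
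\item[(F4)] Let $\bW$ be a sum of independent centred $n\times n$ matrices of spectral norm at most $B$. If $\|\Ex\bW\bW^T\|_2$ and $\|\Ex\bW^T\bW\|_2$ are at most $v$, then $\Ex\|\bW\|_2\le\sqrt{2v\log2n}+\frac B3\log2n$ \citep[Theorem 6.1.1]{tropp15}.
\end{enumerate}

For each position $e$, define a random function $\phi_e$ on $\R$. If $e$ is unmarked, put $\phi_e(x)=|x|$. If $e$ is marked, put $\phi_e(x)=-|x|$ for arbitrary values, and $\phi_e(x)=-\sigma_ex$ for random signs, where $\sigma_e$ is the sign at $e$. These functions are independent, $1$-Lipschitz and positively homogeneous. They satisfy
\begin{equation}\label{eq:phi}
\Ex\phi_e(x)=\gamma|x|,\qquad |\bS^{\rm rand}_e-x|-|\bS^{\rm rand}_e|\ge\phi_e(x).
\end{equation}
Let $\bE$ have independent entries $\bE_e=\epsilon_e\chi_e$, where the $\chi_e$ are independent Bernoulli variables of mean $1-(1-\alpha)^2\le2\alpha$. We need three lemmas.

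\begin{lemma}\label{lem:compare}
Let $\mathcal N$ be a norm on a fixed subspace $\mathcal W$ of arrays indexed by a set of positions. Let $\mathcal K$ be its unit ball, and put $Z_0=\sup_{x\in\mathcal K}\langle\bE,x\rangle$. Suppose that $\Pb(Z_0>y/4)\le n^{-16y}$ for all $y\ge1$. Then with probability at least $1-n^{-16}$,
\[
\sum_e\phi_e(x_e)\ge\gamma\|x\|_1-\mathcal N(x)\qquad\text{for all }x\in\mathcal W .
\]
\end{lemma}
\begin{proof}
Let $Z=\sup_{\mathcal K}\sum_e(\Ex\phi_e-\phi_e)(x_e)$. By homogeneity it suffices to bound $\Pb(Z>1)$. Let $(\phi'_e)$ be an independent copy, and put $\Phi(z)=(2z-1)_+$. By Jensen's inequality, and since $\phi_e$ and $\phi'_e$ are exchangeable,
\[
\Pb(Z>1)\le\Ex\Phi(Z)\le\Ex\Phi\Big(\sup_{\mathcal K}\sum_e\epsilon_e(\phi'_e-\phi_e)(x_e)\Big).
\]
Let $\chi_e$ indicate that $e$ is marked in at least one copy. Then $(\phi'_e-\phi_e)(x_e)=\psi_e(2\chi_ex_e)$, where $\psi_e(z)=(\phi'_e-\phi_e)(z/2)$ is $1$-Lipschitz. Apply (F1) conditionally on both copies. The right side is then at most
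\[
\Ex(4Z_0-1)_+=\int_1^\infty\Pb(Z_0>y/4)\,dy\le n^{-16}.\qedhere
\]
\end{proof}

The next lemma is where the features enter. Only the noise that passes through the surplus features, on heavy rows and heavy columns, is charged to the nuclear norm.

\begin{lemma}\label{lem:random}
Under \eqref{eq:A}, with probability at least $1-n^{-16}$,
\[
\sum_e\phi_e(\bD_e)\ge\tfrac{7\gamma}8\|\bD\|_1-\tfrac\lambda2\|\bD_\perp\|_*\qquad\text{for all }\bD\in\cF .
\]
\end{lemma}
\begin{proof}
\emph{Decomposition.} The matrices $\bR_X=\bX\bX^T-\bP_U$ and $\bR_Y=\bY\bY^T-\bP_V$ are orthogonal projectors with diagonals $(\tau_i)$ and $(\tau'_j)$. The map
\[
\mathcal P(\bZ)=\bX\bX^T\bZ\bY\bY^T-\bR_X\bZ\bR_Y
\]
is an orthogonal projector on matrices, and
\begin{equation}\label{eq:lev}
\|\mathcal P(\mathbf e_i\mathbf e_j^T)\|_F^2=\|\bX_{i\cdot}\|^2\|\bY_{j\cdot}\|^2-\tau_i\tau'_j\le2\nu_1\nu_2 .
\end{equation}
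For $\bD\in\cF$ we have $\bD_\perp=\bR_X\bD\bR_Y$ and $\bD=\mathcal P(\bD)+\bD_\perp$.

Let $\bK_X$ and $\bK_Y$ be $\bR_X$ and $\bR_Y$ with the rows of non-heavy index set to zero. Define
\[
\bW=\bK_X\bE\bK_Y^T,\qquad \bG=\mathcal P(\bE+\bW)+(\bR_X\bE\bR_Y-\bW).
\]
Then, for $\bD\in\cF$,
\[
\langle\bE,\bD\rangle=\langle\mathcal P(\bE)+\bR_X\bE\bR_Y-\bW,\bD\rangle+\langle\bW,\bD\rangle=\langle\bG,\bD\rangle+\langle\bW,\bD_\perp\rangle .
\]
We apply Lemma~\ref{lem:compare} with $\mathcal N(\bD)=\frac\gamma8\|\bD\|_1+\frac\lambda2\|\bD_\perp\|_*$. The last display gives
\begin{equation}\label{eq:Z0}
Z_0\le\max\Big\{\frac8\gamma\|\bG\|_\infty,\ \frac2\lambda\|\bW\|_2\Big\}.
\end{equation}

\emph{The entrywise term.} Put $\omega=\gamma\sqrt{c/\log n}$. Each entry of $\bG$ is a linear form in $\bE$, and we bound the Euclidean norm of its coefficients. The map $\bE\mapsto\bW$ is a contraction in Frobenius norm. So, by \eqref{eq:lev}, the term $\mathcal P(\bE+\bW)$ contributes at most $2\sqrt{2\nu_1\nu_2}\le3\omega$. The entry $(i,j)$ of $\bR_X\bE\bR_Y-\bW$ is zero if $i$ and $j$ are both heavy. Otherwise it contributes $\sqrt{\tau_i\tau'_j}\le\omega$, since one factor is at most $\omega^2/\nu_2$ and the other at most $\nu_2$. The total is at most $4\omega$, and Hoeffding's inequality gives
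\begin{equation}\label{eq:tailG}
\Pb\big(\|\bG\|_\infty>\gamma y/32\big)\le2n^2\exp\Big(-\frac{y^2\log n}{2^{15}c}\Big).
\end{equation}

\emph{The spectral term.} If $d_*=0$ then $\bW=\mathbf0$. Otherwise $\bK_X$ and $\bK_Y$ have spectral norm at most $1$, Frobenius norm at most $\sqrt{d_*}$, and columns of norm at most $\sqrt{\nu_2}$. By Jensen's inequality, $\Ex\|\bW\|_2$ does not decrease when $\bE_e$ is replaced first by $\epsilon_e$ and then by $\sqrt{\pi/2}$ times a standard Gaussian. So (F3) gives $\Ex\|\bW\|_2\le\sqrt{2\pi d_*}$. Also, (F4) applies to $\bW=\sum_{ij}\bE_{ij}(\bK_X\mathbf e_i)(\bK_Y\mathbf e_j)^T$ with $B=\nu_2$ and $v=2\alpha d_*$. Writing $\bar d=d_*\min(1,\alpha\log n)$, the two bounds give
\[
\Ex\|\bW\|_2\le C_0\big(\sqrt{\bar d}+\nu_2\log n\big)
\]
for an absolute constant $C_0$. From \eqref{eq:A}, $\xi\le\nu_1\le\nu_2$ and $\gamma\le1$, we get
\[
\lambda\ge\frac{\sqrt{\bar d}}{8c},\qquad\lambda\ge\frac{\nu_2\log n}{8c},\qquad\lambda^2\ge\frac{\log n}{64c}.
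\]
Thus $\Ex\|\bW\|_2\le\lambda/16$ for small $c$. For $y\ge1$, (F2) then gives
\begin{equation}\label{eq:tailW}
\Pb\big(\|\bW\|_2>\lambda y/8\big)\le\exp\Big(-\frac{\lambda^2y^2}{2^{11}}\Big)\le\exp\Big(-\frac{y^2\log n}{2^{17}c}\Big).
\end{equation}
For small $c$, \eqref{eq:Z0}--\eqref{eq:tailW} verify the hypothesis of Lemma~\ref{lem:compare}.
\end{proof}

\begin{lemma}\label{lem:adv}
Let $\Omega$ be the support of $\bS^{\rm adv}$. For every $\bD\in\cF$,
\[
\sum_{e\in\Omega}|\bD_e|\le(3s\nu_1+2h\nu_2)\|\bD\|_1+s\|\bD_\perp\|_* .
\]
\end{lemma}
\begin{proof}
Let $\bG$ hold the signs of $\bD$ on the $s$-sparse part of $\Omega$, and be zero elsewhere. Then $\|\bG\|_2\le s$. Each of $\bP_U\bG$, $\bG\bP_V$ and $\bP_U\bG\bP_V$ has entries at most $s\nu_1$ in absolute value. Hence
\begin{align*}
\langle\bG,\bD\rangle&=\langle\bP_U\bG+\bG\bP_V-\bP_U\bG\bP_V,\bD\rangle+\langle\bG,\bD_\perp\rangle\\
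&\le3s\nu_1\|\bD\|_1+s\|\bD_\perp\|_* .
\end{align*}
By \eqref{eq:flat}, applied to each column of $\bD$, any $h$ rows carry at most $h\nu_2\|\bD\|_1$. The same holds for any $h$ columns.
\end{proof}

We now prove the theorem. Let $\bL\in\cF$ and $\bD=\bL-\bL^*$. Off $\Omega$ we use \eqref{eq:phi}. On $\Omega$ we use $|\bS^*_e-\bD_e|-|\bS^*_e|\ge-|\bD_e|\ge\phi_e(\bD_e)-2|\bD_e|$. Summing,
\begin{equation}\label{eq:loss}
\|\bM-\bL\|_1-\|\bM-\bL^*\|_1\ge\sum_e\phi_e(\bD_e)-2\sum_{e\in\Omega}|\bD_e| .
\end{equation}
The subgradient inequality for the nuclear norm gives
\[
\|\bL\|_*-\|\bL^*\|_*\ge\langle\bU^*\bV^{*T},\bD\rangle+\|\bD_\perp\|_*\ge\|\bD_\perp\|_*-\xi\|\bD\|_1 .
\]
Combining these with Lemmas~\ref{lem:random} and~\ref{lem:adv},
\[
F(\bL)-F(\bL^*)\ge\Big(\frac{7\gamma}8-\lambda\xi-6s\nu_1-4h\nu_2\Big)\|\bD\|_1+\Big(\frac\lambda2-2s\Big)\|\bD_\perp\|_* .
\]
Each of $\lambda\xi$, $6s\nu_1$ and $4h\nu_2$ is at most $\gamma/8$. Also $2s\le\gamma/(24\nu_1)\le\lambda/2$. This proves \eqref{eq:sharp}.

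In case (i), \eqref{eq:B} forces $h=0$. Apply Lemma~\ref{lem:compare} to row $i$, with $\mathcal W$ the row space of $\bL^*$ and $\mathcal N=\frac\gamma4\|\cdot\|_1$. Here $Z_0\le\frac4\gamma\|\bE_{i\cdot}\bP_V\|_\infty$, so
\[
\Pb(Z_0>y/4)\le2n\exp\Big(-\frac{\gamma^2y^2}{512\nu_1}\Big)\le n^{-16y}.
\]
The one-row version of \eqref{eq:loss}, together with \eqref{eq:flat}, gives \eqref{eq:row} with the coefficient $\frac{3\gamma}4-2s\nu_1\ge\frac\gamma2$. Columns are handled in the same way.

We have used at most $2n+1$ events, each depending only on the marks and signs. Their total failure probability is at most $(2n+1)n^{-16}$. For a uniform marked set, we condition on there being exactly $\alpha n^2$ marks. This is the most likely count, so it has probability at least $1/(n^2+1)$. Finally, $(2n+1)(n^2+1)n^{-16}\le n^{-10}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We analyse the descent, the refit and the assembly in turn. All three lemmas are deterministic.

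\begin{lemma}\label{lem:descend}
Let $\mathcal M$ lie in a subspace $\mathcal W\subseteq\R^N$, and let $x^*\in\mathcal M$ satisfy $\|x^*-x_0\|_\infty\le b$. Suppose that $G(x)=\|a-x\|_1+g(x)$ satisfies
\[
G(x)\ge G(x^*)+\tfrac\gamma2\|x-x^*\|_1-N\zeta\qquad\text{for all }x\in\mathcal W .
\]
Then the output of $\Desc$ satisfies $\|x_k-x^*\|\le\varepsilon b\sqrt N$.
\end{lemma}
\begin{proof}
Consider the Moreau envelope
\[
f(x)=\min_{\|y-x_0\|_\infty\le b}\ \|a-y\|_1+\frac1{2\zeta}\|x-y\|^2,
\]
with minimizer $y(x)$. It is convex, and its gradient $(x-y(x))/\zeta$ is $1/\zeta$-Lipschitz. Minimizing one coordinate at a time shows that $y(x_j)=y_j$. Put
\[
\Psi(x)=f(x)+g(x)-G(x^*)+4N\zeta .
\]
The choice $y=x^*$ shows that $\Psi(x^*)\le4N\zeta$.

\emph{Growth.} Let $x\in\mathcal W$ and $y=y(x)$. By the triangle inequality, the hypothesis and $\gamma\le1$,
\[
\Psi(x)\ge3N\zeta+\tfrac\gamma2\|y-x^*\|_1-\tfrac32\|x-y\|_1+\tfrac1{2\zeta}\|x-y\|^2 .
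\]
We have $\frac32|z|\le\frac{z^2}{4\zeta}+\frac94\zeta$ for all real $z$. We also have $\|y-x^*\|^2\le2b\|y-x^*\|_1$ and $\zeta\le b$. Therefore
\begin{equation}\label{eq:growth}
\Psi(x)\ge\frac\gamma{4b}\|y-x^*\|^2+\frac1{4\zeta}\|x-y\|^2\ge\frac\gamma{8b}\|x-x^*\|^2 .
\end{equation}

\emph{One step.} By the smoothness of $f$ and the convexity of $g$,
\begin{multline*}
(f+g)(x_{j+1})\le f(x_j)+(1-\eta_j)g(x_j)\\
+\eta_j\Big[g(v_j)+\langle\nabla f(x_j),v_j-x_j\rangle+\frac{\eta_j}{2\zeta}\|v_j-x_j\|^2\Big].
\end{multline*}
By \eqref{eq:step}, $v_j$ minimizes the bracket over $\mathcal M$, so we may replace it by $x^*$. The convexity of $f$ then gives
\begin{equation}\label{eq:onestep}
\Psi(x_{j+1})\le(1-\eta_j)\Psi(x_j)+4\eta_jN\zeta+\frac{\eta_j^2}{2\zeta}\|x_j-x^*\|^2 .
\end{equation}

\emph{Iteration.} For $j=0$ this yields $\Psi(x_1)\le4N\zeta+Nb^2/(2\zeta)$. For $j\ge1$ we have $x_j\in\mathcal W$. By \eqref{eq:growth} and the choice of $\eta$, the last term of \eqref{eq:onestep} is then at most $\frac\eta2\Psi(x_j)$. Hence
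\[
\Psi(x_{j+1})-8N\zeta\le(1-\eta/2)\big(\Psi(x_j)-8N\zeta\big).
\]
Since $(1-\eta/2)^{k-1}\le\zeta^2/b^2$, we get $\Psi(x_k)\le16N\zeta$. Now \eqref{eq:growth} gives $\|x_k-x^*\|^2\le128Nb\zeta/\gamma=\varepsilon^2b^2N$.
\end{proof}

\begin{lemma}\label{lem:refit}
Let $\bA,\bC\in\R^{m\times m}$ satisfy $\|\bA-\bC\|_2\le\delta$. Let $x^*=\bC^Tu$, with $\|u\|^2\le\nu$ and $\|x^*-x_0\|_\infty\le b$. Suppose that
\[
\|a-x\|_1\ge\|a-x^*\|_1+\tfrac\gamma2\|x-x^*\|_1
\]
for all $x$ in the row space of $\bC$. Then $p=\Desc(a,x_0,b,\varepsilon';g_{\bA},\R^m)$ satisfies $\|p-x^*\|\le\theta\sqrt\nu$.
\end{lemma}
\begin{proof}
The formula for a least-norm solution gives
\[
Q(x):=x^T(\bA^T\bA+\delta^2\bI)^{-1}x=\min\{\|z\|^2+\|w\|^2:x=\bA^Tz+\delta w\}.
\]
Taking $z=u$ and $w=(\bC-\bA)^Tu/\delta$ shows that $Q(x^*)\le2\nu$. So $g_{\bA}(x^*)\le m\zeta'/2$.

For any $x\in\R^m$, take the optimal $(z,w)$ and put $x'=\bC^Tz$. Then
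\[
\|x-x'\|_1\le\sqrt m\,\delta(\|z\|+\|w\|)\le\delta\sqrt{2mQ(x)} .
\]
The hypothesis at $x'$ and the triangle inequality give
\[
\|a-x\|_1\ge\|a-x^*\|_1+\tfrac\gamma2\|x-x^*\|_1-\tfrac32\delta\sqrt{2mQ(x)} .
\]
By the inequality of arithmetic and geometric means and \eqref{eq:params},
\[
\tfrac32\delta\sqrt{2mQ(x)}\le\frac{m\zeta'}{4\nu}Q(x)+\frac{9\nu\delta^2}{2\zeta'}=g_{\bA}(x)+\frac{m\zeta'}2 .
\]
So Lemma~\ref{lem:descend} applies with $N=m$ and $\zeta=\zeta'$. It gives $\|p-x^*\|\le\varepsilon'b\sqrt m=\theta\sqrt\nu$.
\end{proof}

\begin{lemma}\label{lem:assemble}
Let $\|\bA-\bC\|_2\le\theta$ and $\|u\|^2,\|v\|^2\le\nu$. If $\|p-\bC^Tu\|$ and $\|q-\bC v\|$ are at most $\theta\sqrt\nu$, then
\[
|p^T\bA_\theta^+q-u^T\bC v|\le10\nu\theta=b/2 .
\]
\end{lemma}
\begin{proof}
Write $p=\bA^Tu+f$ and $q=\bA v+f'$, so that $\|f\|,\|f'\|\le2\theta\sqrt\nu$. Since $\bA\bA_\theta^+\bA=\bA_\theta$, the difference equals
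\[
u^T(\bA_\theta-\bC)v+f^T\bA_\theta^+\bA v+u^T\bA\bA_\theta^+f'+f^T\bA_\theta^+f' .
\]
We have $\|\bA_\theta-\bC\|_2\le2\theta$ and $\|\bA_\theta^+\|_2\le1/\theta$. The matrices $\bA_\theta^+\bA$ and $\bA\bA_\theta^+$ are orthogonal projectors. So the four terms are at most $2\nu\theta$, $2\nu\theta$, $2\nu\theta$ and $4\nu\theta$ in absolute value.
\end{proof}

We prove the theorem by induction over the stages, on the event of Theorem~\ref{thm:sharp}. Taking $\bL=\mathbf0$ in \eqref{eq:sharp} gives $\|\bL^*\|_1\le2\|\bM\|_1/\gamma$, so the default $b_0$ is valid.

Suppose that $\|\bL-\bL^*\|_\infty\le b$. By \eqref{eq:sharp} and Lemma~\ref{lem:descend} with $N=n^2$, the matrix descent returns an element of $\cF$ within $\varepsilon bn$ of $\bL^*$ in Frobenius norm. Truncation to rank $r$ stays in $\cF$ and at most doubles the spectral error. Thus $\|\bA-\bL^*\|_2\le2\varepsilon bn$.

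\emph{Cases (ii) and (iii).} Since $\bA-\bL^*\in\cF$,
\[
\|\bA-\bL^*\|_\infty\le\nu_2\|\bA-\bL^*\|_2\le b/2 .
\]

\emph{Case (i).} Put $\bC=\bL^*$, $u_i=\bP_U\mathbf e_i$ and $v_j=\bP_V\mathbf e_j$. Then
\begin{equation}\label{eq:pivot}
\bL^*_{iJ}=u_i^T\bC,\qquad \bL^*_{Ij}=\bC v_j,\qquad \bL^*_{ij}=u_i^T\bC v_j,\qquad\|u_i\|^2,\|v_j\|^2\le\nu .
\end{equation}
We have $\|\bA-\bC\|_2\le\delta$, and $\delta\le\theta$ because $m\nu\ge1$. By \eqref{eq:row} and Lemma~\ref{lem:refit}, every $p_i$ and $q_j$ is within $\theta\sqrt\nu$ of the true row or column. Lemma~\ref{lem:assemble} shows that the new entrywise error is at most $b/2$. The new rank is at most that of $\bA$.

In all cases, a call with accuracy $\varepsilon$ takes $\tilde O(\gamma^{-2}\varepsilon^{-2})$ steps. In case (i), $1/\varepsilon'\le1/\varepsilon=O((m\nu)^{3/2}/\gamma)$. Otherwise $1/\varepsilon=4\mu_2d$. This gives the stated counts.

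\emph{Sparse mode.} Let $x$ be a row of $\bL^*$. All but $2s$ of its entries are at most $a_0$ in absolute value. So \eqref{eq:flat} gives $\|x\|_\infty\le\nu_1(na_0+2s\|x\|_\infty)$, and hence $\|\bL^*\|_\infty\le2n\nu_1a_0=b_0$. Also $a_0\le\|\bL^*\|_\infty$, because any $s+1$ entries of a row include a clean one. Thus $b_0\le2n\nu_1\|\bL^*\|_\infty$, whatever the size of the errors.

Suppose that $\|\bL-\bL^*\|_\infty\le b$, and let $\bB=\bL+\clip_b(\bM-\bL)$. Then $\bB-\bL^*$ vanishes at clean positions and has entries at most $2b$ in absolute value. Its spectral norm is at most $2sb\le\theta$. Its rows and columns have norm at most $2b\sqrt s\le\theta\sqrt\nu$. Apply Lemma~\ref{lem:assemble} with $\bA=\bB$, and with $p$ and $q$ the $i$th row and $j$th column of $\bB$. Since $\bB\bB_\theta^+\bB=\bB_\theta$, we get $\|\bB_\theta-\bL^*\|_\infty\le b/2$. By Weyl's inequality $\sigma_{r+1}(\bB)\le\theta$, so $\bB_\theta$ has rank at most $r$. \qed

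\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{(a)} Take a planted clique instance on $2D$ vertices with density $\alpha/(1-\alpha)$, and split the vertices into two halves. With probability $1-o(1)$, both parts $K_1,K_2$ of the clique have at least $k/3$ vertices. Form the $D\times D$ adjacency matrix between the halves, and delete each edge independently with probability $\alpha$. The density is now $1-\alpha$ on $K_1\times K_2$ and $\alpha$ elsewhere. So this matrix is $\mathbf1_{K_1}\mathbf1_{K_2}^T$ with every bit flipped independently with probability $\alpha$.

Append $r-1$ all-one diagonal blocks of size $k$, and pad with zeros to size $n$. Flip each new entry independently with probability $\alpha$. On both sides, use as features the first $D$ coordinate vectors and the $r-1$ normalized block indicators. This is an instance of rank $r$ with $d=D+r-1$ and $\nu_1=3/k$. Recovering $\bL^*$ reveals $K_1$ and $K_2$.

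\emph{(b)} On both sides, use as features the normalized indicators of $d$ disjoint blocks of size $k_2$. Let $K$ be a union of $k_1/k_2$ blocks. Put $\bL^*=\mathbf1_Kv^T$, where $v$ equals an independent uniform sign on each block and is zero elsewhere. The incoherence bounds hold because $dk_2\ge k_1$. Negate each marked non-zero entry, and set each marked zero entry to $1$.

Each of the $d$ signs is observed through $k_1k_2$ independent flips. The most likely $v$ is given by majority vote in each block. This vote is wrong on a block whenever all its entries are marked. So the success probability of any estimator is at most $(1-\alpha^{k_1k_2})^d$. The hypothesis says that $\alpha^{k_1k_2}\ge d^{-1/2}$, which gives the bound $e^{-\sqrt d}$.

\emph{(c)} At marking rate $1/2$, the observation in (b) is independent of $v$. Next, changing one sign of $v$ changes $k_2$ columns and $k_1k_2$ entries. Carrying out half of this change gives an observation that is consistent with both matrices. This proves the claims on $h$ and on the total number of errors. Finally, a $\pm1$ checkerboard on $K\times K$ differs from each of $\pm\mathbf1_K\mathbf1_K^T$ on a $\lceil k_1/2\rceil$-sparse set. \qed

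\subsection{Proof of Theorem~\ref{thm:fast}}
\emph{The pivot block is incoherent.} The matrix Chernoff bound for sampling without replacement \citep[Theorem 2.2]{tropp11} gives
\[
\Pb\Big(\lambda_{\min}(\bU_I^{*T}\bU_I^*)<\frac m{2n}\Big)\le r\,e^{-m/(8\mu_1r)},
\]
and the same holds for $\bV^*_J$. Outside these two events, put $\bC=\bL^*_{IJ}$ and
\[
u_i=\bU_I^*(\bU_I^{*T}\bU_I^*)^{-1}\bU^{*T}\mathbf e_i,\qquad v_j=\bV_J^*(\bV_J^{*T}\bV_J^*)^{-1}\bV^{*T}\mathbf e_j .
\]
Then \eqref{eq:pivot} holds for all $i,j\in[n]$, with $\nu=2\mu_1r/m$. For $i\in I$, $\|u_i\|^2$ is the $i$th diagonal entry of the projector onto the column space of $\bC$, and similarly for $j\in J$. So $\bC$ satisfies the incoherence bound with parameter $\nu$.

\emph{The adversarial errors stay sparse.} In each row, the number of adversarial errors that fall in $J$ is hypergeometric with mean at most $sm/n$. The number $s'=\gamma/(48\nu)$ is at least six times this mean, and at least $C\log n/96$. By the Chernoff bound, the count exceeds $s'$ with probability at most $2^{-s'}$. The same holds for each column and $I$. For large $C$, all the exceptional events so far have total probability at most $n^{-10}$.

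\emph{Convergence.} For large $C$ we have $\nu\log n\le c\gamma^2$ and $\nu\sqrt m\le c\gamma$. The proof of Theorem~\ref{thm:sharp} uses the side length of the matrix only through the fact that it is at most $n$. We apply it with $(\nu,1,s')$ in place of $(\nu_1,\nu_2,s)$ and with $d_*\le m$. With probability at least $1-n^{-10}$, it gives \eqref{eq:sharp} for the pivot block. It also gives \eqref{eq:row} for all $n$ rows restricted to $J$ and all $n$ columns restricted to $I$.

The default $b_0$ is valid, since \eqref{eq:pivot} gives
\[
\|\bL^*\|_\infty\le\nu\|\bC\|_2\le\|\bC\|_1\le2\|\bM_{IJ}\|_1/\gamma .
\]
The induction for case (i) used only \eqref{eq:sharp}, \eqref{eq:row} and \eqref{eq:pivot}. With $N=m^2$, it shows that the entrywise error on $\bar I\times\bar J$ is at most $2^{-t}b_0$ after $t$ stages.

Now $\bL^*=\bX\bX_{I_0}^{-1}\bL^*_{I_0J_0}\bY_{J_0}^{-T}\bY^T$. Both $\bX\bX_{I_0}^{-1}$ and $\bY\bY_{J_0}^{-1}$ have spectral norm at most $2\sqrt{nd}$. The Frobenius error on $I_0\times J_0$ is at most $d\,2^{-t}b_0$. Multiplying these gives the stated bound.

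\emph{Cost.} Only the entries in $\bar I\times J$ and $I\times\bar J$ are read or formed. Since $m\nu=2\mu_1r$, each call of $\Desc$ takes $\mathrm{poly}(\mu_1r,1/\gamma)$ steps. A stage makes one call on an $m\times m$ matrix and at most $2(d+m)$ calls on vectors of length $m$. At the end, the two rank-$r$ factors of $(\bL_t)_{I_0J_0}$ are multiplied by $\bX_{I_0}^{-1}$ and $\bY_{J_0}^{-1}$. \qed

\end{appendices}

\end{document}
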